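# The Sharp Sample-Size Exponent for Termination of the SAA Nonlinear Lagrange Algorithm on Linear Minimax Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how long the sample average approximation (SAA) nonlinear Lagrange algorithm of Wang, He, and Wu can run before it passes its stopping test. The objective is a coercive maximum of $m$ expected affine functions of $n$ variables, the subproblems are solved exactly, and the initial multiplier is uniform. For a fixed problem with square integrable coefficients and a fixed penalty parameter, the iteration count at sample size $N$ and tolerance $\varepsilon$ is $O(N^{(n+1)/2}\ln(N/\varepsilon))$ in probability. For every $n\ge2$, an explicit degenerate problem shows that the exponent cannot be lowered: for large $N$, with probability above $1/3$, none of the first $cN^{(n+1)/2}$ iterates solves the sampled problem to within $1/(256N)$. At this tolerance the averaged iterate needs $O(N)$ iterations, and the algorithm with exact expectations needs $O(\ln N)$. As a complement, for small $\varepsilon$, large $m$, and a constant penalty parameter in $[\sqrt\varepsilon,1]$, the worst iteration count over all normalized data lies between $\varepsilon^{-2^{\Omega(m)}}$ and $\varepsilon^{-2^{O(m^2)}}$.

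## 1. Introduction

Wang, He, and Wu [1] solve minimax stochastic optimization problems by applying the nonlinear Lagrange algorithm of [2] to sample averages. Their analysis concerns the limit $N\to\infty$ at a fixed iteration, followed by the limit in the iteration number. In most of their experiments the iteration count changes little as $N$ grows from $10^2$ to $10^6$. This suggests asking how far their convergence theorems can be strengthened to bounds on that count.

This paper treats the question for the problem

$$\min_{x\in\mathbb R^n}\ \max_{1\le i\le m}\ \mathbb E\big[a_i(\xi)^Tx+b_i(\xi)\big]. \tag{1}$$

This is a special case of the problem in [1], so the lower bounds below also limit what can be proved in the general constrained setting.

Let $a_i,b_i$ be the averages of $a_i(\xi),b_i(\xi)$ over an independent and identically distributed sample of size $N$. Put

$$F_i(x)=a_i^Tx+b_i,\qquad T(x)=\max_iF_i(x),\qquad z=\min_xT(x).$$

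For problem (1), Algorithm 4 of [1] reads as follows, with a constant penalty parameter $t_k=t$.

**Algorithm 1.**

*Step 1.* Choose $\varepsilon\in(0,1)$ and $t_k\in(0,1]$. Set $u^0=(1/m,\dots,1/m)$ and $k=0$.

*Step 2.* Let $x^k$ minimize $t_k\ln\sum_iu_i^ke^{F_i(x)/t_k}$.

*Step 3.* Stop if $r_k:=T(x^k)-\sum_iu_i^kF_i(x^k)\le\varepsilon$.

*Step 4.* Set $u_i^{k+1}=u_i^ke^{F_i(x^k)/t_k}\big/\sum_ju_j^ke^{F_j(x^k)/t_k}$, increase $k$ by one, and go to Step 2.

The initial multiplier is the one used in the experiments of [1]. The objective estimate in [1] only adds a constant in Step 2 and is omitted. In Step 3 we take $T$ to be the sampled maximum, since the expectations are unavailable. We write $\tau(\varepsilon)$, or $\tau_N(\varepsilon)$, for the first $k$ with $r_k\le\varepsilon$.

Algorithm 1 is the minimax form of the exponential multiplier method. Tseng and Bertsekas [3] proved convergence of its multipliers and asymptotic optimality of its averaged iterates. Laude [4] gives ergodic results, and rates under metric subregularity, for related Bregman methods. On linear programs the multipliers lie on the entropic central path [5]. Cominetti and San Martín [6] described the asymptotics of this path and of the associated exponential penalty trajectory. Weed [7] obtained explicit and sharp rates for the entropic path in terms of a gap between vertices.

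These results do not determine the stopping time as a function of $N$. The multipliers and the averaged iterate are always $\varepsilon$-optimal after $t\ln m/\varepsilon$ iterations (Lemma 2). Step 3, however, tests the current iterate, which is a difference quotient of the trajectory. Separations between averaged and individual iterates are known for optimistic multiplicative weights in matrix games [8, 9], which is a different iteration. To our knowledge, the bounds proved here for the exponential multiplier method are new.

Section 2 collects the preliminaries. Section 3 proves the upper bound in $N$, and Section 4 gives an example attaining its exponent. Section 5 treats bounds that do not depend on $N$. Section 6 concludes.

## 2. Preliminaries

We make two assumptions on problem (1).

(a) All coefficients $a_i(\xi),b_i(\xi)$ have finite second moments.

(b) The objective is coercive; that is, $\max_i\mathbb E[a_i(\xi)]^Ty>0$ for all $y\ne0$.

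Coercivity is an open condition on the coefficients, so $T$ is coercive with probability tending to one. All deterministic statements below assume that $T$ is coercive.

Let $A$ be the matrix with rows $a_i^T$, and let $b=(b_i)$. Then $A$ has rank $n$, and

$$\Phi(X,s)=\sum_i\exp(a_i^TX+sb_i)$$

is coercive in $X$ with a positive definite Hessian. Its unique minimizer $X(s)$ is therefore analytic in $s$ and in the data. Define

$$\psi_i(s)=a_i^TX(s)+sb_i,\qquad u_i(s)=\frac{e^{\psi_i(s)}}{\Phi(X(s),s)},\qquad \bar x(s)=\frac{X(s)}s,\qquad s_k=\sum_{j<k}\frac1{t_j}.$$

Stationarity gives $A^Tu(s)=0$. Hence $\sum_iu_i(s)F_i(x)=b^Tu(s)$ for every $x$. The next lemma is standard (compare [3, 5, 7]).

**Lemma 2.** *The following statements hold.*

(i) *$x^0=t_0X(s_1)$. For $k\ge1$, $u^k=u(s_k)$ and $x^k=t_k\big(X(s_{k+1})-X(s_k)\big)$, so $x^k$ is the mean of $\dot X$ over $[s_k,s_{k+1}]$.*

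(ii) *$T(\bar x(s))-(\ln m)/s\le b^Tu(s)\le z$ for $s>0$.*

(iii) *$r_k\ge T(x^k)-z$ for all $k$, and $r_k=T(x^k)-b^Tu(s_k)$ for $k\ge1$.*

*Proof.* (i) Put $X^k=\sum_{j<k}x^j/t_j$. By Step 4, $u_i^k$ is proportional to $\exp(a_i^TX^k+s_kb_i)$. Step 2 therefore minimizes $\Phi(X^k+x/t_k,s_{k+1})$, which gives $X^{k+1}=X(s_{k+1})$.

(ii) We have $s\,b^Tu=\sum_iu_i\psi_i=\ln\Phi+\sum_iu_i\ln u_i\ge\max_i\psi_i-\ln m$. Also $b^Tu=\sum_iu_iF_i(x)\le T(x)$ for every $x$.

(iii) By Jensen's inequality, $\sum_iu_i^kF_i(x^k)$ is at most the optimal value in Step 2, and this value is at most $z$. The identity follows from (i). □

Thus the averaged iterate $\bar x(s_k)$ would pass Step 3 as soon as $s_k\ge(\ln m)/\varepsilon$.

We also use three classical results.

**Lemma 3.**

(i) *(Jacobi; see [10].) If $D$ is a positive diagonal matrix, then $(A^TDA)^{-1}A^TDy$ is a convex combination of the vectors $A_J^{-1}y_J$, where $A_J$ ranges over the nonsingular $n\times n$ submatrices of $A$.*

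(ii) *(Khovanskii [11].) A system of $n$ equations on $\mathbb R^n$, each a linear combination of the same $m$ exponentials of linear forms, has at most $Z=2^{m(m-1)/2}(n+1)^m$ nondegenerate solutions.*

(iii) *(Poincaré–Miranda; see [12].) A continuous map $[-\omega,\omega]^d\to\mathbb R^d$ has a zero if, for every $j$, its $j$th component is positive on the face $\eta_j=\omega$ and negative on the face $\eta_j=-\omega$.*

## 3. An Upper Bound in the Sample Size

We first bound the stopping time by the *first* power of an inverse minor. This is possible because a determinant cancels in part (B) of the proof. The nested positive dependencies in part (A) resemble Kohlberg's criterion for the nucleolus [13].

**Theorem 4.** *Suppose that the entries of $A$ and $b$ are at most $K$ in absolute value. Let $\Delta\in(0,1]$ be a lower bound for the absolute values of all nonzero minors of the matrix with rows $(a_i^T,b_i)$ and $(a_i^T-a_j^T,b_i-b_j)$, $1\le i,j\le m$. There is $C=C(m,K)$ such that $r_k\le\varepsilon$ whenever*

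$$s_k\ge\frac C\Delta\ln\frac2{\Delta\varepsilon}.$$

*Proof.* Below, $C$ denotes constants depending only on $m$ and $K$; note that $n<m$. Take $G=\ln(C_1/(\Delta^3\varepsilon))$ and fix $s\ge C_2G/\Delta$, where $C_1,C_2$ are sufficiently large constants of this kind. By Lemma 2 and the convexity of $T$, it suffices to show

$$T(\dot X(s))\le z+\varepsilon/2,\qquad b^Tu(s)\ge z-\varepsilon/2. \tag{2}$$

(A) *Clusters.* Sort the numbers $\psi_i=\psi_i(s)$ in decreasing order, and cut the list wherever two neighbors differ by more than $G$. This gives index sets $I_1,\dots,I_L$. Within each set the values differ by at most $mG$. Put $S_l=I_1\cup\dots\cup I_l$ and $w_i=e^{\psi_i}$.

The vector $w$ lies in the pointed cone $\{v\ge0:A^Tv=0\}$, so it is a sum of at most $m$ vectors on extreme rays. By Cramer's rule, any two nonzero entries of such a vector have ratio at most $C/\Delta$. Let $v^l$ be the sum of the summands supported in $S_l$. Every other summand has a nonzero entry outside $S_l$, and that entry is at most $e^{-G}\min_{i\in S_l}w_i$. Hence

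$$A^Tv^l=0,\qquad 0\le1-\frac{v_i^l}{w_i}\le\frac{Ce^{-G}}\Delta<1\quad(i\in S_l). \tag{3}$$

In particular, the support of $v^l$ is exactly $S_l$.

The differences $a_i-a_j$, with $i,j$ in a common cluster, span $\mathbb R^n$. Indeed, if $y$ is orthogonal to them, then $a_i^Ty$ has a constant value $c_l$ on $I_l$. The identities $(v^l)^TAy=0$ give successively $c_1=\dots=c_L=0$, so $y=0$.

(B) *An optimal point determined by the clusters.* Choose $n$ independent differences of this kind as the rows of a matrix $E$. Let $f$ be the vector of corresponding differences $b_i-b_j$, and put

$$p=-E^{-1}f,\qquad W=X(s)-sp.$$

The entries of $EW=EX(s)+sf$ are differences $\psi_i-\psi_j$ within clusters. Therefore $\|W\|\le CG/|\det E|$. For arbitrary $i,j$,

$$F_i(p)-F_j(p)=\frac1{\det E}\det\begin{pmatrix}E&f\\a_i^T-a_j^T&b_i-b_j\end{pmatrix}.$$

If $F_i(p)>F_j(p)$, the difference is thus at least $\Delta/|\det E|$. Since $|\det E|\le C$ and $C_2$ is large,

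$$\psi_i-\psi_j=s\big(F_i(p)-F_j(p)\big)+(a_i-a_j)^TW\ge\frac{s\Delta-CG}{|\det E|}>mG.$$

So $i$ lies in an earlier cluster than $j$. It follows that $F_i(p)$ has a constant value $z_l$ on $I_l$, and $z_1\ge\dots\ge z_L$.

For every $x$ we have $\sum_iv_i^1F_i(x)=z_1\sum_iv_i^1$. Hence $z=z_1=T(p)$. Moreover $\|p\|\le C/\Delta$, so $z_1-z_L\le C/\Delta$.

(C) *The two errors.* First,

$$z-b^Tu(s)=\sum_{i\notin I_1}u_i(s)\big(z_1-F_i(p)\big)\le Ce^{-G}/\Delta.$$

Next, let $D=\operatorname{diag}(w)$. Differentiating $A^Tw=0$ with respect to $s$ gives

$$\dot X(s)-p=-(A^TDA)^{-1}A^TD\,F(p),$$

where $F(p)=z_L\mathbf 1+\sum_{l<L}(z_l-z_{l+1})\mathbf 1_{S_l}$. We have $A^TD\mathbf 1=0$ and

$$A^TD\mathbf 1_{S_l}=A^TD(\mathbf 1_{S_l}-D^{-1}v^l).$$

By (3), the vector in parentheses has norm at most $Ce^{-G}/\Delta$. By Lemma 3(i), the matrix $(A^TDA)^{-1}A^TD$ has norm at most $C/\Delta$. Thus $\|\dot X(s)-p\|\le Ce^{-G}/\Delta^3$, and (2) follows from the choice of $G$. □

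**Theorem 5.** *Let assumptions (a) and (b) hold, and let $t_k=t$ be fixed. For every sequence $\varepsilon_N\in(0,1)$, the ratio*

$$\frac{\tau_N(\varepsilon_N)}{N^{(n+1)/2}\ln(N/\varepsilon_N)}$$

*is bounded in probability as $N\to\infty$.*

*Proof.* Collect all coefficients in a random vector $\zeta$. Its sample mean can be written as $\mathbb E\zeta+VU_N/\sqrt N$, where $V$ is a fixed matrix whose columns form a basis of the range of the covariance of $\zeta$, and $U_N$ converges in distribution to a standard Gaussian vector $U$.

Each minor in Theorem 4 has the form $\pi(U_N/\sqrt N)$ for a fixed polynomial $\pi$ of degree at most $n+1$. If $\pi$ is identically zero, the minor does not affect $\Delta$. Otherwise let $\pi_q$ be its lowest nonzero homogeneous part, of degree $q\le n+1$. Then $N^{q/2}\pi(U_N/\sqrt N)$ converges in distribution to $\pi_q(U)$, which is nonzero almost surely.

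There are finitely many minors, so $\Delta$ can be chosen with $\Delta^{-1}N^{-(n+1)/2}$ bounded in probability. With probability tending to one, $T$ is coercive and the data are bounded by a fixed $K$. Theorem 4 with $s_k=k/t$ completes the proof. □

## 4. An Example Attaining the Exponent

**Example 1.** Let $n\ge2$, and let $\xi$ be a real random variable with mean zero and variance one, such as a random sign. With the conventions $x_0=0$ and $x_{n+1}=1$, take the $m=3n+1$ functions

$$\xi x_j-3x_{j-1}\quad(1\le j\le n+1),\qquad -2\xi x_j,\quad x_j-1\quad(1\le j\le n). \tag{4}$$

Assumptions (a) and (b) hold, as do the hypotheses (a)–(c) of [1, Theorem 6].

The expected problem is degenerate, with solution set $[0,1]^n$, but it is easy for Algorithm 1. Its path is $X_j(s)=(s+\ln3)/4$. For constant $t$ and $k\ge1$ this gives $x_j^k=1/4$ and $r_k\le2e^{-3k/(4t)}$. With exact expectations, the algorithm therefore stops after $O(\ln(2/\varepsilon))$ iterations.

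In the sampled problem, $\xi$ is replaced by its sample mean $\mu$. For $\mu>0$ put

$$\lambda=1/\mu,\qquad C_0=1+\ln m,\qquad \alpha_j=\tfrac14(\lambda/4)^j,\qquad \beta_j=C_0(4\lambda)^j\quad(j\ge1),$$

and let $\beta_0=0$. Extend the path by $X_0(s)=0$ and $X_{n+1}(s)=s$. The next lemma shows that the coordinates come to rest one after another, the $j$th at a time of order $\lambda^j$.

**Lemma 6.** *If $\mu>0$ is sufficiently small in terms of $n$, then $z\le\mu^3$, and:*

(i) *$X_j(0)\ge0$, and $\dot X_j(s)\ge1/4$ for $0\le s\le\alpha_j$, where $1\le j\le n+1$;*

(ii) *$0\le\dot X_i(s)\le\mu^3$ for $\beta_i\le s\le\alpha_{n+1}$, where $0\le i\le n$.*

*Proof.* Throughout, $0\le s\le\alpha_{n+1}$, and constants depend only on $n$. Put

$$P_j=e^{\mu X_j-3X_{j-1}},\qquad Q_j=e^{-2\mu X_j},\qquad B_j=e^{X_j-s}.$$

For $1\le j\le n$, the stationarity equation and its derivative are

$$\mu P_j+B_j=2\mu Q_j+3P_{j+1}, \tag{5}$$

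$$(\mu^2P_j+4\mu^2Q_j+B_j+9P_{j+1})\dot X_j=3\mu P_j\dot X_{j-1}+B_j+3\mu P_{j+1}\dot X_{j+1}. \tag{6}$$

(A) *Rough bounds.* Put $v_j=(\mu/3)^j\dot X_j$. By (6), $v_j$ is a convex combination, with positive weights, of $v_{j-1}$, $0$, $(\mu/3)^j$, and $v_{j+1}$. Since $v_0,v_{n+1}\in[0,1]$, considering the largest and the smallest $v_j$ gives

$$0\le\dot X_j\le(3\lambda)^j. \tag{7}$$

All $X_j$ are nonnegative. Indeed, if the smallest one, $X_j$, were negative, then $P_j\le e^{(\mu-3)X_j}\le P_{j+1}$ and $B_j<1<P_{j+1}$, contradicting (5).

The point $\tilde x_j=(\mu/3)^{n+1-j}$ satisfies $T(\tilde x)\le\mu^{n+1}$. Hence $z\le\mu^3$ and $\Phi(X(s),s)\le\Phi(s\tilde x,s)\le me$. Every exponent is therefore at most $C_0$, so

$$X_j\le s+C_0,\qquad \mu X_j\le3X_{j-1}+C_0.$$

Induction on the second inequality gives $X_j\le\beta_j/4$.

(B) *Proof of (i).* We show by induction on $j$ that

$$\mu X_j\le X_{j-1}+\tfrac18\quad\text{and}\quad\dot X_j\ge\tfrac14\qquad\text{for }s\le\alpha_j. \tag{8}$$

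For small $\mu$ we have $\mu X_j\le\mu s+1/16$. If $j=1$, then $\mu s\le1/16$. If $j>1$, the induction hypothesis and (7) give $X_{j-1}\ge\min(s,\alpha_{j-1})/4\ge\mu s$. This proves the first inequality in (8).

The second inequality is trivial for $j=n+1$. For $j\le n$, the first gives $P_j\le e^{3/8}Q_j\le\frac32Q_j$. Then (5) yields $B_j\ge\frac12\mu Q_j+3P_{j+1}$. For $\mu\le1/4$, the coefficient of $\dot X_j$ in (6) is consequently at most $4B_j$. The right side of (6) is at least $B_j$, so $\dot X_j\ge1/4$.

(C) *Proof of (ii).* The case $i=0$ is trivial. Let $i\ge1$ and $s\ge\beta_i$, and let $j$ be the least index with $s\le\alpha_j$. Then $j>i$, and $X_l\ge\alpha_l/4$ for $1\le l<j$. Using (8),

$$P_j\le e^{1/8-2X_{j-1}}\le e^{1/8-\alpha_i/2},\qquad Q_l\le e^{-\alpha_{l-1}/8}\le e^{-\alpha_i/8}\quad(i<l<j).$$

Equation (5) gives $P_l\le2Q_l+3\lambda P_{l+1}$. It follows that $P_{i+1}=O(\lambda^ne^{-\alpha_i/8})$.

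From $X_i\le\beta_i/4$ we also get $B_i\le e^{-3\beta_i/4}$ and $Q_i\ge e^{-\mu\beta_i/2}$. Here $\alpha_i$ and $\beta_i$ have order $\lambda^i$, whereas $\mu\beta_i$ has order $\lambda^{i-1}$. Thus (6) and (7) give, for some $c>0$,

$$\dot X_i\le3\lambda\dot X_{i-1}+\frac{B_i+3\mu P_{i+1}\dot X_{i+1}}{4\mu^2Q_i}\le3\lambda\dot X_{i-1}+e^{-c\lambda}.$$

The same inequality holds at this $s$ for every smaller positive index. Since $\dot X_0=0$, we obtain $\dot X_i\le n(3\lambda)^ne^{-c\lambda}\le\mu^3$. □

**Theorem 7.** *Fix $t_k=t\in(0,1]$.*

(i) *For Example 1 with $n\ge2$, there is $c>0$ such that, for all large $N$, with probability greater than $1/3$,*

$$T(x^k)-z>\frac1{256N}\qquad\text{for all }0\le k\le cN^{(n+1)/2}.$$

*On this event, $\tau_N(\varepsilon)>cN^{(n+1)/2}$ for every $\varepsilon\le1/(256N)$.*

(ii) *For every even $n\ge4$, there are a problem (1) in $n$ variables satisfying (a) and (b), and a constant $c>0$, such that $\tau_N(c/\sqrt N)>cN^{(n+2)/4}$ with probability greater than $1/3$ for all large $N$.*

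*Proof.* By the central limit theorem, the probability of the event $1/4\le\sqrt N\mu\le2$ tends to a number greater than $0.37$. We work on this event, with $N$ large.

(i) The intervals $[\beta_{j-2},\alpha_j]$, $2\le j\le n+1$, cover $[0,\alpha_{n+1}]$, and consecutive ones overlap in a length greater than $1/t$. If $s_{k+1}\le\alpha_{n+1}$, then $[s_k,s_{k+1}]$ lies in one of them. For that $j$, Lemmas 2 and 6 give

$$x_j^k\ge\tfrac14,\qquad x_{j-2}^k\le\mu^3.$$

This includes $k=0$, where $j=2$ and we use $X_2(0)\ge0$. Combining two of the functions in (4), we find

$$(3+\mu)T(x^k)\ge3(\mu x_{j-1}^k-3x_{j-2}^k)+\mu(\mu x_j^k-3x_{j-1}^k)\ge\tfrac14\mu^2-9\mu^3.$$

Since $z\le\mu^3$, this gives $T(x^k)-z>\mu^2/16\ge1/(256N)$. Finally, $\alpha_{n+1}\ge\frac14(\sqrt N/8)^{n+1}$, and Lemma 2(iii) gives the bound on $\tau_N$.

(ii) Take two copies of Example 1, each in $h=n/2$ variables of its own and both with the same $\xi$. Let $C_0,\alpha_j,\beta_j$ refer to one copy. In the second copy, multiply all constant terms by $\theta=1/(8C_016^h)$. The function $\Phi$ separates, and the path of the second copy is $X(\theta s)$.

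If $[s_k,s_{k+1}]\subset[\beta_{j-1},\alpha_j]$ with $1\le j\le h+1$, the first copy gives

$$T(x^k)\ge\mu x_j^k-3x_{j-1}^k\ge\mu/4-3\mu^3.$$

On $[\beta_{j-1}/\theta,\alpha_j/\theta]$, the second copy gives $\theta$ times this bound. For $j\le h$ and small $\mu$, the latter interval contains $[\alpha_j/2,2\beta_j]$. Hence every step with $s_{k+1}\le\alpha_{h+1}$ is covered by one of the copies. Since $z\le\mu^3$, each such step satisfies $T(x^k)-z>\theta\mu/5\ge\theta/(20\sqrt N)$. The number $\alpha_{h+1}$ has order $N^{(n+2)/4}$. □

*Remark 8.* For every $n\ge2$ and every tolerance $\varepsilon_N=N^{-a}$ with $a>1$, Theorems 5 and 7 show that the worst-case exponent of $N$ is exactly $(n+1)/2$. Part (ii) shows that the exponent remains linear in $n$ when the tolerance is only of the order of the sampling error.

## 5. Bounds Independent of the Sample Size

At a fixed tolerance, one may ask for a bound that holds for every sample and involves no minors. Call the data *normalized* if

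$$\|a_i\|_1\le2,\qquad|b_i|\le2,\qquad T(x)\ge\tfrac12\|x\|_\infty-2\quad\text{for all }i\text{ and }x.$$

For such data a bound exists, but it must be doubly exponential in $m$.

**Theorem 9.** *For normalized data and constant $t$, with $Z$ as in Lemma 3(ii),*

$$\tau(\varepsilon)\le\Big\lceil\frac{4t\ln m}\varepsilon\Big\rceil\Big(\frac{100}\varepsilon\Big)^{mZ}.$$

*Proof.* Let $k_0=\lceil4t\ln m/\varepsilon\rceil$. For $s\ge s_{k_0}$ put $g_i(s)=z+\varepsilon/2-F_i(\bar x(s))$. By Lemma 2(ii), $T(\bar x(s))\le z+\varepsilon/4$. Normalization gives $z\le2$ and $\|\bar x(s)\|_\infty\le9$. Hence $\varepsilon/4\le g_i\le25$.

Suppose $k\ge k_0$ and $r_k>\varepsilon$. By Lemma 2, some $i$ has $F_i(x^k)>z+3\varepsilon/4$. For this $i$,

$$s_{k+1}g_i(s_{k+1})-s_kg_i(s_k)=\big(z+\varepsilon/2-F_i(x^k)\big)/t<0.$$

Consequently,

$$\ln\frac{s_{k+1}}{s_k}\le\sum_{i=1}^m\int_{s_k}^{s_{k+1}}|(\ln g_i)'|\,ds. \tag{9}$$

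Let $y$ be a regular value of $g_i$. The equation $g_i(s)=y$ says that $(X(s),s)$ lies in the hyperplane

$$a_i^TX+s(b_i-z-\varepsilon/2+y)=0.$$

At a solution, the derivative of this linear form along the path is $-sg_i'(s)\ne0$. The Jacobian of $\nabla_X\Phi$ with respect to $(X,s)$ has kernel spanned by $(\dot X,1)$. Each solution is therefore a nondegenerate zero of $\nabla_X\Phi$ restricted to the hyperplane. By Lemma 3(ii), there are at most $Z$ solutions.

By Sard's theorem and the change of variables formula, $\ln g_i$ has total variation at most $Z\ln(100/\varepsilon)$ on $[s_{k_0},\infty)$. If the test fails for all $k_0\le k<K$, summing (9) gives $\ln(K/k_0)\le mZ\ln(100/\varepsilon)$. □

For the lower bound we build a path that follows a binary counter in $\ln s$. The use of doubly exponentially separated coefficients is inspired by the work of Allamigeon et al. [14] on the logarithmic barrier.

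**Example 2.** Fix integers $r\ge2$ and $d\ge0$. Let $\sigma\ge16$, $\Lambda=\sigma^r$, and $H\ge\sigma\Lambda^{2d}$. Put

$$\gamma=\frac1{10(d+1)},\quad\kappa=\frac{5\gamma}\Lambda,\quad\delta_0=\frac{\ln2}{3H},\quad M_j=\Lambda^{2^{d-j}},\quad\delta_j=\frac\gamma{M_j}\quad(1\le j\le d).$$

The block $\mathcal B(H,d)$ consists of the following $6d+5$ functions of $y_0,\dots,y_d$:

- the *anchor pair* $\delta_0y_0$ and $-2\delta_0y_0$;
- for $1\le j\le d$, the *copying pair* $\pm\delta_j(y_j-y_{j-1})-j\kappa$;
- for $1\le j\le d$, the *multiplying pair* $\pm\delta_j(y_j-M_jy_{j-1})+4\delta_j(1-M_jy_{j-1})-j\kappa$;
- the *test function* $1/\Lambda-y_d$, and the *box functions* $\pm y_j-1$ for $0\le j\le d$.

These functions satisfy $\|a_i\|_1\le1$ and $|b_i|\le1$. At $y_0=\dots=y_d=1/\Lambda$, all of them are at most $1/(10\Lambda)$.

**Lemma 10.** *There is $\sigma_0(r)$ such that, for $\sigma\ge\sigma_0(r)$ and every integer $0\le\ell<2^d$, the path $Y(s)$ of $\mathcal B(H,d)$ satisfies*

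$$|Y_d(s)-H\Lambda^\ell|\le\frac1{10\Lambda}\qquad\text{for }2H\Lambda^\ell\le s\le\tfrac12H\Lambda^{\ell+1}.$$

*Proof.* Write $\ell=\sum_{j=1}^d\ell_j2^{d-j}$ with $\ell_j\in\{0,1\}$. Define $\bar Y_0=H$ and $\bar Y_j=M_j^{\ell_j}\bar Y_{j-1}$, so that $\bar Y_d=H\Lambda^\ell$. Put $R=H\Lambda^{-d}$ and $\Gamma=\gamma R$.

Call the anchor pair *leading* for $j=0$. For $j\ge1$, the leading pair is the copying pair if $\ell_j=0$ and the multiplying pair if $\ell_j=1$.

(A) *The exponents $a_i^T\bar Y+sb_i$.* Fix $j\ge1$ and let $w=M_j\bar Y_{j-1}$, so that $\delta_jw\ge\gamma H\ge\Gamma$.

If $\ell_j=0$, then $\prod_{i>j}M_i=M_j/\Lambda$ gives $w\ge\Lambda\bar Y_d\ge2s$. Both copying exponents equal $E_j:=-j\kappa s$. The multiplying exponents are at most $E_j+\delta_jw+4\delta_j(s-w)\le E_j-\delta_jw$.

If $\ell_j=1$, then $w\le\bar Y_d\le s/2$. Both multiplying exponents equal $E_j:=4\delta_j(s-w)-j\kappa s$. The copying exponents are at most $\delta_jw-j\kappa s\le E_j-3\delta_jw$.

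Set $E_0=0$. In all cases $0\le E_j+j\kappa s\le4\gamma s/\Lambda$. Thus $E_{j+1}\le E_j-\gamma s/\Lambda\le E_j-\Gamma$ for $j<d$. Also $E_j\ge-d\kappa s\ge-\bar Y_d/4$, while the test and box exponents are at most $-\bar Y_d/2$.

Hence every function involving $y_j$, apart from the leading pair for $j$, has exponent at most $E_j-\Gamma$. There are at most eight such functions.

(B) *Locating the minimizer.* Use the coordinates

$$\eta_0=Y_0-H,\qquad\eta_j=Y_j-M_j^{\ell_j}Y_{j-1},$$

and put $\omega=\gamma\Lambda^{-2^d}$. On the cube $\|\eta\|_\infty\le\omega$,

$$\|Y-\bar Y\|_\infty\le(d+1)\omega\Lambda^{2^d-1}=\frac1{10\Lambda},$$

so each exponent differs from its value at $\bar Y$ by at most one.

The anchor pair contributes $2^{1/3}\delta_0(e^{\delta_0\eta_0}-e^{-2\delta_0\eta_0})$ to $\partial\Phi/\partial Y_0$. For $j\ge1$, the leading pair contributes $2\delta_je^{E'}\sinh(\delta_j\eta_j)$ to $\partial\Phi/\partial Y_j$, where $E'\ge E_j-1$. In both cases, on the faces $\eta_j=\pm\omega$, this contribution has the sign of $\eta_j$ and absolute value at least $\delta_j^2\omega e^{E_j-1}$. The other functions contribute at most $8e^{E_j-\Gamma+1}$ in absolute value.

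Lemma 3(iii) therefore places the unique stationary point in the cube, provided that

$$\Gamma>\ln\frac{8e^2}{\delta_j^2\omega}\qquad(0\le j\le d). \tag{10}$$

Since $R\ge\sigma\Lambda^d\ge\sigma^{d+1}$, we have $H\le R^2$, $d+1\le\ln R$, $2^d\le R^{1/4}$, and $\ln\Lambda\le r\ln R$. The right side of (10) is thus at most an absolute constant times $rR^{1/4}\ln R$. The left side is at least $R/(10\ln R)$. As $R\ge\sigma$, inequality (10) holds once $\sigma$ is large in terms of $r$. □

**Theorem 11.** *For every $\nu\in(0,1)$ there are $c,\varepsilon_0,m_0>0$ with the following property. For all $\varepsilon\le\varepsilon_0$ and $m\ge m_0$, there is a nonempty open set of normalized data, with at most $m$ functions, on which*

$$T(x^k)-z>\varepsilon\qquad\text{whenever }s_k\le\varepsilon^{-2^{cm}}.$$

*This holds for every choice of parameters $t_k\le1$, adaptive or not, such that $s_{k+1}\le\varepsilon^{-\nu}\max(1,s_k)$ for all $k$.*

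*Proof.* Choose an integer $r$ with $1-1/r>\nu$. Put $\Lambda=1/(2\varepsilon)$, $\sigma=\Lambda^{1/r}$, and $d=\lfloor m/(16r)\rfloor-1$. For small $\varepsilon$, Lemma 10 applies and $\rho:=\varepsilon^{-\nu}\le\Lambda/(16\sigma)$.

On disjoint sets of variables, take:

- the three functions $y$, $-y$, and $y-8/\Lambda$;
- the blocks $\mathcal B(\sigma^i,0)$ for $1\le i\le2dr$;
- the blocks $\mathcal B(\sigma^i,d)$ for $2dr<i\le2dr+r$.

There are $3+16dr+5r\le m$ functions. They satisfy $\|a_i\|_1\le1$, $|b_i|\le1$, and $T(x)\ge\|x\|_\infty-1$, so all nearby data are normalized. Also $z\le1/(10\Lambda)$. Since $\Phi$ separates, each group follows its own path.

Suppose first that $s_{k+1}\le\Lambda/8$, which includes $k=0$. The first group has path $Y(s)=-\frac12\ln(1+e^{-8s/\Lambda})$. For $0<s\le\Lambda/8$, both $\dot Y(s)$ and $-Y(s)/s$ exceed $1/\Lambda$. Hence $T(x^k)\ge1/\Lambda$.

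Now suppose that $s_{k+1}>\Lambda/8$ and $s_k\le\Lambda^{2^d}$. Then $s_k>2\sigma$, so $2\sigma^i\le s_k<2\sigma^{i+1}$ for some integer $1\le i\le r2^d$. The bound on $\rho$ gives

$$[s_k,s_{k+1}]\subset[2\sigma^i,\sigma^i\Lambda/2].$$

This is an interval of Lemma 10 for one of our blocks. Since $t_k\le1$, the last coordinate of that block in $x^k$ is at most $1/(5\Lambda)$. Its test function gives $T(x^k)\ge4/(5\Lambda)$.

In both cases $T(x^k)-z\ge7/(10\Lambda)=1.4\varepsilon$. For $\varepsilon\le1/4$ and $m\ge96r$ we have $\Lambda^{2^d}\ge\varepsilon^{-2^{d-1}}\ge\varepsilon^{-2^{cm}}$, with $c=1/(32r)$.

Finally, $z$ is continuous in the data, and so is $X(s)$, uniformly for $1\le s\le\rho\Lambda^{2^d}$. By Lemma 2(i) and $t_k\le1$, the inequality $T(x^k)-z>\varepsilon$ persists on a neighborhood of the data that does not depend on the choice of the $t_k$. □

*Remark 12.* For constant $t\in[\varepsilon^\nu,1]$, Theorem 11 gives $\tau(\varepsilon)>t\,\varepsilon^{-2^{cm}}$. For any admissible parameters we have $s_k\le\varepsilon^{-\nu k}$, so $\tau(\varepsilon)>2^{cm}$. Even dividing the penalty parameter by ten at every step leaves exponentially many iterations. These instances use very small coefficients, and by Theorem 4 very small minors are unavoidable.

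*Remark 13.* Generic data in the open set have a unique minimizer with exactly $n+1$ active functions, whose gradients are affinely independent and whose multipliers are positive. Take such data as the mean in (1), and add sufficiently small bounded centered noise. The lower bound then holds for every $N$ and every sample. This problem satisfies the regularity assumptions of [1, Theorem 7], provided that condition (g) there is read as affine independence. That reading is needed because linear independence of all active gradients contradicts the KKT equation $\sum_iu_i^*\nabla F_i(x^*)=0$.

## 6. Conclusions

On linear minimax problems in $n\ge2$ variables, with a fixed penalty parameter, the stopping time of the SAA nonlinear Lagrange algorithm has worst-case sample-size exponent exactly $(n+1)/2$ at tolerances $N^{-a}$ with $a>1$. Sampling error alone produces this growth on a problem that the exact algorithm solves at a geometric rate. A bound valid for all normalized samples exists, but it must be doubly exponential in the number of functions. Applying the stopping test to the averaged iterate avoids both effects.

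Two gaps remain. At tolerance $c/\sqrt N$ and for even $n\ge4$, we have only placed the exponent between $(n+2)/4$ and $(n+1)/2$. For normalized data, the exponent of $1/\varepsilon$ lies between $2^{\Omega(m)}$ and $2^{O(m^2)}$.
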